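# Cycles Beyond Minty: The Prices That Regularized Learning Can Sustain in Bayesian Bertrand Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized gradient learning appears to find the equilibrium of Bayesian Bertrand competition although the Minty condition fails. In recent numerical work, the regularizer affects only the complexity of the stability certificate. We ask which long-run prices the choice of regularizer can produce when piecewise-linear strategies have many segments.

We show that, as the minimum slope tends to zero, these are exactly the pricing functions between cost and equilibrium that satisfy the equilibrium differential equation as an inequality. Each is approximated uniformly by an exponentially attracting cycle of a smooth, strongly convex regularizer. This holds for any number of firms, every Beta$(1,\ell)$ prior with integer $\ell$, and every integer demand exponent, although the equilibrium is locally stable under all regularizers. Learning can therefore stall arbitrarily close to marginal cost, but never at a pricing function above equilibrium.

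With all-or-nothing demand, the Burg regularizer sustains only the equilibrium. For the uniform duopoly we give a closed-form Burg Lyapunov function for every number of segments, valid away from the zero-price constraint.

## 1 Introduction

A learning-based equilibrium solver requires a representation of strategies and a regularizer. Under variational stability, a strict form of the Minty condition, the regularizer does not affect the limit (Mertikopoulos and Zhou, 2019). Without that condition, it is unclear whether observed convergence is a property of the game or of the regularizer.

Höhener and Bichler (2026) prove that Minty fails in Bayesian Bertrand competition. They then search for Lyapunov functions under the Euclidean, entropic, and Burg regularizers. The search returns numerical candidates for all 243 systems with two to four segments. This suggests that the Minty violations, which come from oscillating slopes, may be harmless.

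We keep their game, partition, feasible set, and learning rule, and let the regularizer range over the class their convergence theory admits. The violations then determine a continuum of stable outcomes. The gradient depends on the reciprocal of the slope, so by Jensen's inequality oscillating slopes make undercutting look more profitable than the average slope warrants. A regularizer can maintain such oscillations indefinitely while prices barely move.

### 1.1 Contributions

1. **A characterization of long-run prices.** Theorem 2 gives a necessary and a sufficient condition for a pricing function to be sustained by some regularizer. The two differ only by a factor of three in the minimum slope.

2. **A construction of regularizers with prescribed attractors.** Proposition 5.1 turns a piecewise-constant cycle into an attracting orbit of a smooth regularizer. The orbit also attracts the stochastic recursion.

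3. **Burg stability at arbitrary resolution.** Theorem 3 shows that, with all-or-nothing demand, Burg learning sustains none of the additional outcomes. For the uniform duopoly it gives one explicit Lyapunov function for all dimensions.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4–6 present the three contributions, and Section 7 concludes. The longer proofs are in the supplement.

## 2 Related Work

**Learning with continuous types.** Bichler et al. (2023) establish Minty failure in first-price auctions and observe that it does not prevent convergence with two segments. Höhener and Bichler (2026) is the closest work and supplies our model. Bichler, Hierhager, and Höhener (2026) prove global convergence in function space, and for a monotone grid scheme, when the metric acts separately on each type's price. Their results do not cover metrics that couple types. Theorem 2 shows that no such guarantee holds for general regularizers on piecewise-linear strategies.

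**No-regret outcomes in auctions.** Ahunbay and Bichler (2025) prove uniqueness of the Bayesian coarse correlated equilibrium supported on symmetric, differentiable, strictly increasing strategies. Our cycles are consistent with this result, because gradient learning controls regret only for linearized payoffs. Bürgermeister et al. (2026) study Euclidean learning of mixed strategies in discretized auctions. Heymann (2026) finds a stable fictitious-play cycle in an auction with discrete bids.

**Cycles in regularized learning.** Polygonal learning cycles go back to Shapley (1964). Mertikopoulos, Papadimitriou, and Piliouras (2018) prove recurrence in zero-sum games. Andrade, Frongillo, and Piliouras (2021) design a game to obtain prescribed dynamics. Bolte and Pauwels (2022) design a regularizer for which mirror descent fails to converge on a convex problem. We fix a family of games and determine the prices that regularizers can sustain.

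**Oscillation and stabilization.** Describing limits of oscillating solutions by a relaxed inequality, and then realizing every solution of that inequality, follows Tartar (1979) and convex integration (De Lellis and Székelyhidi, 2012). Our stabilization step is related in spirit to stabilization of a matrix by diagonal multipliers (Fisher and Fuller, 1958; Ballantine, 1970).

## 3 Bayesian Bertrand Model

### 3.1 Environment and equilibrium

There are $n\ge2$ firms with independent Beta$(1,\ell)$ costs, $\ell\in\mathbb N$. The firm with the lowest price serves demand $(1-\text{price})^s$, where $s\in\mathbb N_0$. The case $s=0$ is a first-price auction. Put

$$a=\ell(n-1),\qquad \alpha=a+s,\qquad r=\frac{\alpha}{\alpha+1}.$$

We describe a pricing function $\beta$ of the cost $c$, with $\beta(1)=1$, by

$$u=1-c,\qquad y(u)=1-\beta(c),\qquad \rho(u)=y(u)/u .$$

Larger $y$ means lower prices, and $\rho\equiv1$ is marginal-cost pricing. The equilibrium equation is

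$$y'=X(\rho),\qquad X(\rho)=\frac{a\rho(1-\rho)}{(s+1)\rho-s}.\tag{1}$$

The function $X$ is positive and strictly decreasing on $(s/(s+1),1)$, with $X(r)=r$ and $X(1)=0$. The symmetric equilibrium is $y^*(u)=ru$.

### 3.2 The projected game gradient

Divide $[0,1]$ into $m$ cells of length $\tau=1/m$, numbered by increasing $u$. For $x\in\mathbb R^m$, let $y_x$ be the continuous function with $y_x(0)=0$ and slope $x_j$ on cell $j$. Fix $0<\delta<r$. The feasible set is

$$\mathcal X=\Big\{x:\ x_j\ge\delta,\ \sum_jx_j\le m\Big\}.$$

We call the last constraint the *price floor*, since it says $\beta(0)\ge0$. The equilibrium is $x^*=r\mathbf 1$.

In these coordinates, the unilateral-deviation gradient $v$ of Höhener and Bichler (2026, Proposition 3.3) is given by

$$\langle w,v(x)\rangle=\int_0^1y_w\,G(u,y_x,y_x')\,du,\qquad G(u,y,y')=\frac{A(u,y)}{y'}-B(u,y),\tag{2}$$

$$A=a\ell u^{\ell n-2}y^s(u-y),\qquad B=\ell u^{\ell n-1}y^{s-1}\big((s+1)y-su\big).$$

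Both $A$ and $B$ are polynomials, and $A/B=X(y/u)$.

Let $\theta\in[0,1]$ be the affine coordinate on cell $j$. Define the *forces*

$$F_j^+=\int_0^1\theta G\,d\theta,\qquad F_j^-=\int_0^1(1-\theta)G\,d\theta,\qquad F_j=F_j^++F_{j+1}^-,$$

with $F_{m+1}^-=0$. Then $\langle w,v\rangle=\tau\sum_{j=1}^m y_w(j\tau)F_j$, so $F_j$ is the force on node $j$.

### 3.3 Learning dynamics

A regularizer $h$ is *admissible* if it is $C^3$ near $\mathcal X$ and has uniformly positive-definite Hessian. Its projected dynamics are

$$\nabla^2h(x)\,\dot x\in v(x)-N_{\mathcal X}(x),\tag{3}$$

where $N_{\mathcal X}$ is the normal cone. The Bregman divergence satisfies

$$\tfrac{d}{dt}D_h(\hat x,x)\le\langle x-\hat x,v(x)\rangle\qquad(\hat x\in\mathcal X).\tag{4}$$

**Lemma 1 (Local stability).** *The quadratic form of $Dv(x^*)$ is negative definite. Hence $x^*$ is locally exponentially stable for every $m$ and every admissible $h$.*

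*Proof.* Along $y^*$ we have $B=Cu^k$, with $C>0$ and $k=\alpha+\ell-1<2\alpha$. Also $-X'(r)=(\alpha^2+s)/a\ge\alpha$. For $d=y_w\ne0$, linearizing (2) and integrating by parts gives

$$\langle w,Dv(x^*)w\rangle=-\frac Cr\Big[\frac{d(1)^2}2+\Big(|X'(r)|-\frac k2\Big)\int_0^1u^{k-1}d^2\,du\Big]<0 .$$

Now apply (4) with $\hat x=x^*$. ∎

## 4 Sustainable Pricing Functions

**Definition 4.1.** A continuous function $y$ is *sustainable* if, for every $\varepsilon>0$ and infinitely many $m$, some admissible regularizer has a solution of (3) with

$$\limsup_{t\to\infty}\|y_{x(t)}-y\|_\infty\le\varepsilon .$$

It is *stably sustainable* if, for every $\varepsilon>0$ and all sufficiently large $m$, this solution can be taken to be a nonconstant, exponentially attracting periodic orbit in the interior of $\mathcal X$.

For $\kappa>0$, let $\mathcal C_\kappa$ consist of the continuous nondecreasing $y$ with $y(0)=0$ and

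$$r\le\rho<1\ \text{ and }\ X(\rho)\ge\kappa\ \text{ on }(0,1],\qquad y'\ge X(\rho)\ \text{ a.e.}\tag{5}$$

**Theorem 2 (Sustainable prices).** *Fix any $n,\ell,s$ and $0<\delta<r$.*

*(i) Every sustainable function belongs to $\mathcal C_\delta$.*

*(ii) Every function in $\mathcal C_{3\delta}$ is stably sustainable.*

*In particular, $y$ is sustainable for some $\delta$ if and only if it is stably sustainable for all small $\delta$, if and only if $y\in\bigcup_{\kappa>0}\mathcal C_\kappa$.*

**Proof sketch.** For (i), inequality (4) forces the time average of $1/y_x'$ to converge weakly to $1/X(\rho)$. Jensen's inequality then gives (5). For (ii), approximate $y$ by solutions of (1) separated by small upward jumps. Each jump is carried by a short group of cells whose inner nodes travel back and forth between its two levels. We balance the forces exactly over one period and apply Proposition 5.1. Sections S1 and S2 give the full proofs.

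Every line $y=\rho u$ with $r\le\rho<1$ has $y'\ge r\ge X(\rho)$. This gives the following special case.

**Corollary 4.1 (Prices near marginal cost).** *For $0<\mu\le1-r$ and $\delta\le X(1-\mu)/3$, the pricing function $\beta(c)=c+\mu(1-c)$ is stably sustainable.*

For example, take the uniform duopoly ($n=2$, $\ell=1$, $s=0$) and the bound $\delta=1/250$ used by Höhener and Bichler. Every $\mu\in[0.012,\,0.5]$ is stably sustainable, whereas the equilibrium has $\mu=0.5$.

The cycles also attract the proximal recursion

$$x^{(k+1)}=\arg\max_{x\in\mathcal X}\big\{\gamma_k\langle\hat v_k,x\rangle-D_h(x,x^{(k)})\big\}.$$

**Corollary 4.2 (Stochastic learning).** *Let $\Gamma$ be an attracting orbit from Theorem 2(ii), with regularizer $h$. Suppose $\hat v_k$ is conditionally unbiased with bounded conditional variance, $\sum\gamma_k=\infty$, and $\sum\gamma_k^2<\infty$. Let $\varepsilon>0$. If the recursion uses a sufficiently large multiple of $h$ and starts sufficiently near $\Gamma$, then $\operatorname{dist}(x^{(k)},\Gamma)\to0$ with probability at least $1-\varepsilon$.*

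*Proof.* Multiplying $h$ by a constant divides all steps by it, so we may assume $\sum\gamma_k^2$ is small. In the coordinate $p=\nabla h(x)$, the update is $p+\gamma_k\hat v_k$ whenever this point lies in $\nabla h(\mathcal X)$.

Truncating a Floquet quadratic form gives a smooth $V\ge0$ that vanishes exactly on the orbit, equals $1$ outside a small neighborhood, and has $\dot V\le-cV$ on $\{V<1/2\}$. Run the unconstrained update until $V\ge1/2$. Before that time,

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-c\gamma_kV_k+C\gamma_k^2 .$$

The stopping probability is therefore at most $2(V_1+C\sum\gamma_k^2)$. The almost-supermartingale theorem of Robbins and Siegmund (1971) shows that, almost surely on the remaining event, $V_k$ converges and $\sum\gamma_kV_k<\infty$. Hence $V_k\to0$. ∎

## 5 Switching Cycles and Constructive Regularization

Consider a point $x^0$, vectors $b_1,\dots,b_\nu$, and intervals $I_i=(t_i^-,t_i^+)$ whose $2\nu$ endpoints are distinct points of $(0,T)$. For $t\in[0,T]$, put

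$$x(t)=x^0+\sum_i\mathbf 1_{I_i}(t)\,b_i,\qquad p(t)=\int_0^tv(x(t'))\,dt'.$$

Joining consecutive values of $x(t)$ gives a closed polygon.

**Definition 5.1.** These data form a *switching cycle* if the following conditions hold.

- **(C1) Improvement.** The polygon lies in the interior of $\mathcal X$. For each jump from $x^-$ to $x^+$, we have $\langle x^+-x^-,v\rangle>0$ on the whole segment $[x^-,x^+]$.
- **(C2) Balance.** We have $p(T)=0$ and $\langle b_i,p(t_i^+)-p(t_i^-)\rangle=0$ for all $i$. The derivative of these $m+\nu$ equations with respect to $(x^0,b_i,t_i^\pm)$ is surjective.
- **(C3) Thresholds.** The function $\langle b_i,p(t)-p(t_i^-)\rangle$ is positive on $I_i$ and negative outside its closure.
- **(C4) Indefiniteness.** On $v(x^0)^\perp$, the bilinear form of $Dv(x^0)$ is not symmetric. Its quadratic form there has at least three positive and three negative squares.

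**Proposition 5.1 (Realization).** *Every neighborhood of the polygon of a switching cycle contains a nonconstant, exponentially attracting periodic orbit of (3) for some admissible $C^\infty$ regularizer.*

**Proof outline.** By (C3), $x(t)$ is a subgradient at $p(t)$ of a convex piecewise-linear function. Conditions (C1) and (C2) preserve a periodic orbit when this function is smoothed. Condition (C4) lets us make the orbit attracting by adding curvature across it. The regularizer is the Legendre transform of the result. Section S3 gives the full proof.

## 6 Lyapunov Stability of the Burg Geometry

The Burg regularizer is $h(x)=-\sum_j\log x_j$, up to a linear term. Write $\sigma_j=1/x_j$.

**Theorem 3 (Burg learning).** *Let $s=0$.*

*(i) For all $n$ and $\ell$, the only function sustainable with the Burg regularizer is $y^*$.*

*(ii) In the uniform duopoly, for every $m$, the function*

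$$L=\frac12\sum_{j<m}(\sigma_{j+1}-\sigma_j)^2+\frac{\sigma_m^2-4}2-4\log\frac{\sigma_m}2\tag{6}$$

*decreases strictly along Burg trajectories away from $x^*$ and the price floor. Every trajectory that eventually avoids the floor converges to $x^*$. If the floor is replaced by the caps $x_j\le1$, then $x^*$ is globally asymptotically stable.*

The proof is in Section S4. It uses the fact that Burg's mirror coordinate $-\sigma_j$ enters (2) linearly. The roughness of $\sigma$ then obeys a summation-by-parts identity and is dissipated.

## 7 Discussion and Conclusion

Minty failure has substantial consequences in this model. At fine resolution, the regularizer alone can move long-run prices from equilibrium almost to marginal cost. A solver can then report nearly stationary prices that are far from equilibrium, while every local stability test at the equilibrium succeeds.

The result has limits. Our regularizers couple the slopes, depend on the game and the target, and may be badly conditioned. Their cycles attract locally, and we give no explicit bound on the required number of segments. We do not know whether the factor three in Theorem 2 can be removed. Global convergence of Euclidean and entropic learning for all $m$ remains open. Any proof of it must use special properties of those regularizers.

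# Supplement

## S1 Proof of Theorem 2(i)

Take $m\to\infty$ and solutions that eventually stay within $o(1)$ of $y$. For each $m$, let $\pi_m$ be a weak limit point of the time-averaged occupation measures. Since $D_h$ is bounded, (4) gives

$$\int\langle\hat x-x,v(x)\rangle\,d\pi_m(x)\le0\qquad(\hat x\in\mathcal X).\tag{S1}$$

Along a subsequence, $\int(1/y_x')\,d\pi_m$ converges weak-$*$ to a function $\bar\sigma$ with values in $[0,1/\delta]$. The mean slopes converge to the measure $dy$. The inequalities $x_j\ge\delta$ and $x_j\ge2t-t^2/x_j$ give $dy\ge\delta\,du$ and $dy\ge(2t-t^2\bar\sigma)\,du$ for every $t>0$. Hence

$$\bar\sigma>0,\qquad y'\ge1/\bar\sigma\ge\delta\qquad\text{a.e.}\tag{S2}$$

Put $\bar G=A(u,y)\bar\sigma-B(u,y)$ and $V(u)=\int_u^1\bar G$. Apply (S1) to the interpolants of any continuous $\hat y$ with $\hat y(0)=0$, $\hat y(1)\le1$, and $d\hat y\ge\delta\,du$. Since $G$ is uniformly bounded, the limit is $\int V\,d(\hat y-y)\le0$.

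Thus $dy-\delta\,du$ maximizes the integral of $V$ among nonnegative atomless measures of mass at most $1-\delta$. Let $\lambda=\max V\ge0$. This measure is supported on $\{V=\lambda\}$, and $y(1)=1$ if $\lambda>0$.

Suppose $\{V<\lambda\}$ has a component with endpoints $u_1<u_2$. On it $y'=\delta$, so $\bar\sigma=1/\delta$ by (S2), and $\rho$ is nonincreasing. There $\bar G$ has the sign of

$$a\rho(1-\rho)/\delta-(s+1)\rho+s.$$

This concave quadratic is positive on $(0,\rho_\delta)$ and negative beyond, for some $\rho_\delta\in(r,1)$.

Points with $\rho<\rho_\delta$ occur arbitrarily close to $u_1$ within the component. If $u_1=0$, this holds because $\rho=\delta$. Otherwise it follows from $V(u_1)=\lambda$ and $V'=-\bar G$. Therefore $\rho<\rho_\delta$ throughout the component, and $V$ decreases strictly on it. This forces $u_2=1$ and $\lambda>V(1)=0$. But then $\rho(1)=1$, a contradiction.

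Hence $V$ is constant and $A\bar\sigma=B$ a.e. Since $\bar\sigma>0$, this requires $s/(s+1)<\rho<1$ and

$$\bar\sigma=1/X(\rho)\qquad\text{a.e.}\tag{S3}$$

By (S2), $y'\ge X(\rho)\ge\delta$ a.e. On a component of $\{y<ru\}$ we would have $y'>r$ a.e., which is impossible because $y=ru$ at its left endpoint. So $\rho\ge r$, and continuity gives $X(\rho)\ge\delta$ everywhere. ∎

## S2 Proof of Theorem 2(ii)

By Proposition 5.1, it suffices to construct a switching cycle whose polygon stays uniformly close to a given $y\in\mathcal C_{3\delta}$.

### S2.1 Approximation by arcs and jumps

Fix a small $\varepsilon>0$ and a partition $\varepsilon=u_0<\dots<u_M=1$ with $M\ge4$. Let $\Phi_k$ be the flow of (1) from $u_{k-1}$ to $u_k$. On $\{r\le\rho<1\}$, this flow moves $\rho$ monotonically toward $r$. Since $X$ is decreasing, $\Phi_k$ is increasing and 1-Lipschitz. Comparison with (5) gives $y(u_k)\ge\Phi_k(y(u_{k-1}))$.

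Define $Y_0=ru_0$ and

$$J_k=y(u_k)-\Phi_k(y(u_{k-1}))+\varepsilon^2/M>0,\qquad Y_k=\Phi_k(Y_{k-1})+J_k .$$

By induction, $-\varepsilon\le Y_k-y(u_k)\le k\varepsilon^2/M$. For small $\varepsilon$, all arcs and jumps therefore lie in the compact set

$$\mathcal K=\{(u,Y):\ \varepsilon\le u\le1,\ r\le Y/u<1,\ X(Y/u)\ge8\delta/3\}.$$

Refining the partition makes $\max J_k$ arbitrarily small. Any increasing function through $(0,0)$ and the points $(u_k,Y_k)$, $k\ge1$, is then within $3\varepsilon$ of $y$.

Fix such a partition, let $m\to\infty$, and round $u_1,\dots,u_M$ to nodes. These nodes keep the values $Y_k$ at all times and divide $[0,1]$ into $M$ blocks. Each block consists of static cells followed by a bounded number of moving cells.

### S2.2 Static cells

In the first block, give all static cells slope $r$. Then $G=0$ on them.

In each later block, choose the slopes from left to right so that $F^-=0$ on the first cell and $F_j=0$ at each node between static cells. Let $f$ denote $F^+$ on the preceding cell, with $f=0$ initially. The next slope $x$ solves

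$$\int_0^1(1-\theta)\,G(u+\tau\theta,\,y+\tau\theta x,\,x)\,d\theta=-f .$$

Since $\partial G/\partial y'<0$, this defines $x$ smoothly in $(u,y,f,\tau)$ near the arc, for small $f$ and $\tau$. At $f=\tau=0$ it gives $x=X(y/u)$. The next value of $f$ is $-f+\tau D(u,y,f,\tau)$ for a smooth function $D$.

Two consecutive steps therefore have the form

$$(y,f)\mapsto(y,f)+2\tau\,\mathcal V(u,y,f)+O(\tau^2),\qquad\mathcal V(u,y,0)=(X(y/u),0).$$

By the discrete Gronwall inequality, the recursion continues through the block, follows the arc within $O(\tau)$, and satisfies $|f|\le C\tau$.

In every block, each static equation has nonzero derivative in the last slope it involves. In the first block this holds because $G_y<0$ and $G_{y'}<0$ along $y^*$.

### S2.3 Moving cells

Number the last $K$ cells of a block $1,\dots,K$ and their nodes $0,\dots,K$. The two end nodes stay fixed in time. As $\tau\to0$, they converge to $(u,Y)$ and $(u,Y+J)$ in $\mathcal K$. The static cells exert a force $|f|\le C\tau$ on node $0$.

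Let $R_0,\dots,R_K$ be the integrals over one period of

$$f+F_1^-,\quad F_1,\ \dots,\ F_{K-1},\quad F_K^+ .$$

Put $X_z=X((Y+zJ)/u)$ for $z\in\{0,1\}$.

**Lemma S1 (Carrying a jump).** *There is $J_0>0$, depending only on $\mathcal K$ and the game, with the following property. For $0<J\le J_0$ and any $C$, there is $K$ such that, for all small $\tau$, the $K$ cells admit a cycle of period $2$ with two switching directions for which:*

*(a) all $R_i$ vanish, and the two switching equations in (C2) hold;*

*(b) these $K+3$ equations have surjective derivative in the data of the cycle;*

*(c) the inequalities in (C1) and (C3) hold;*

*(d) all slopes exceed $3X_0/8$, and in the initial state $x_1<X_0/2$ and $x_2>2X_0$.*

*Proof.* Divide all forces by $B(u,Y)$. Let $K=2N+4$, with $N=0$ when $s\ge1$.

**States.** There are four states $(z,e)\in\{0,1\}^2$. They are visited in the order $00,01,11,10$, for times $T_{ze}$ with sum $2$. Their slopes depend on parameters $\xi_z,\omega_z,\mu_i,\lambda$:

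- Cell $2$ has slope $X_0(\omega_z-2e)$.
- Cell $i$, for $3\le i<K$, has slope $X_z/(1+\mu_i+(-1)^z\lambda_i)$. Here $\lambda_3=0$ and $\lambda_i=(-1)^i\lambda$ for $i\ge4$.
- Cell $1$ (if $z=0$) or cell $K$ (if $z=1$) has slope $X_0(\xi_z+e)$.
- The other end cell is *steep* and takes the remaining rise.

The states have the form $x^0+eb+zb'$. At the inner nodes, $y_b=\tau X_0(1,-1,\dots,-1)$ and $y_{b'}=J+o(1)$. Define

$$P=\frac{\langle b,v\rangle}{\tau^2X_0},\qquad Q=\frac{\langle b',v\rangle}{\tau J}.$$

The reciprocal slope of the steep cell is smooth in $\tau$ and vanishes at $\tau=0$. So the forces, $P$, and $Q$ in the four states extend smoothly to $\tau=0$.

Consider the equations

$$R_0=\dots=R_{K-1}=0,\quad T_{01}P_{01}=\tfrac1{10}=-T_{11}P_{11},\quad T_{11}Q_{11}+T_{10}Q_{10}=0,\tag{S4}$$

$$T_{00}+T_{01}=1 .\tag{S5}$$

For fixed $\lambda$, these are $K+4$ equations in $K+4$ unknowns. Given (S4), the remaining condition $R_K=0$ is equivalent to

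$$\Lambda:=\sum_{i=0}^K(-1)^iR_i=2f+\sum_{i=1}^K(-1)^i\int(F_i^+-F_i^-)\,dt=0 .\tag{S6}$$

**The limit system for $s=0$.** At $\tau=0$, $G$ is a constant $g_i$ on cell $i$. It equals $-1$ on the steep cell and $X_z/x_i-1$ on the others. With $S=\sum_{3\le i<K}g_i$,

$$P=\tfrac12(g_1-g_K)-S,\qquad Q=\tfrac12(g_1+g_K)+g_2+S.\tag{S7}$$

The equations $R_0=\dots=R_{K-1}=0$ are linearly equivalent to $\int g_i\,dt=0$ for all $i$. Given (S5), those with $3\le i<K$ read $\mu_i=0$. Hence $S=0$ in all four states.

Write $\kappa_z=X_z/X_0$ and $\vartheta_z=T_{z0}$. The six remaining equations are linearly equivalent to

$$\frac{\kappa_z\vartheta_z}{\xi_z}=\frac95,\qquad\frac{\kappa_z(1-\vartheta_z)}{\xi_z+1}=\frac15,\qquad\kappa_z\Big(\frac{\vartheta_z}{\omega_z}+\frac{1-\vartheta_z}{\omega_z-2}\Big)=1\qquad(z=0,1).$$

After clearing denominators, the first two form a nonsingular linear system in $(\xi_z,\vartheta_z)$. The third has nonzero derivative in $\omega_z>2$. Each elimination step is also invertible on differentials, so (S4)–(S5) has a nonsingular solution.

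Since $\kappa_z=1+O(J)$, this solution is $\xi_z=2/5$, $\omega_z=12/5$, $\vartheta_z=18/25$, up to $O(J)$ errors independent of $N$ and $\lambda$. To the same accuracy:

| State | $x_1/X_0$ | $x_2/X_0$ | $x_K/X_0$ | Time | $P$ | $Q$ |
|---|---|---|---|---|---|---|
| 00 | 2/5 | 12/5 | steep | 18/25 | 5/4 | −1/3 |
| 01 | 7/5 | 2/5 | steep | 7/25 | 5/14 | 6/7 |
| 11 | steep | 2/5 | 7/5 | 7/25 | −5/14 | 6/7 |
| 10 | steep | 12/5 | 2/5 | 18/25 | −5/4 | −1/3 |

**Exact balance for $s=0$.** On every cell, including the steep one, $a(u-y)/x_i-u$ is affine in $u$ with bounded slope $a/x_i-a-1$. Hence

$$\frac{F_i^+-F_i^-}{\tau}\longrightarrow\frac1{6u}\Big(\frac a{x_i}-a-1+(\ell n-2)g_i\Big).$$

Thus $\Lambda/\tau$ extends smoothly to $\tau=0$, with $f/\tau$ as a bounded parameter. At the solution above, its value is

$$\frac{aN\lambda}{3u}\Big(\frac1{X_0}-\frac1{X_1}\Big)+c_0,$$

where $c_0$ does not depend on $\lambda$ and is bounded independently of $N$.

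Since $X_0\ne X_1$, there is a simple root $\lambda=O(1/N)$. Fix $N$ large enough that $2N\lambda^2\le1/4$ and $|\lambda|\le1/4$. The implicit function theorem now solves (S4)–(S6) nonsingularly for small $\tau$, uniformly over the compact range of $f/\tau$.

**Exact balance for $s\ge1$.** At $\tau=0$, the system (S4)–(S5) depends smoothly on $J$. At $J=0$ it is the system above with $\kappa_z=1$. It therefore has a nonsingular solution for small $J$, uniformly on $\mathcal K$, within $O(J)$ of the table.

At $\tau=0$, only the steep cells contribute to (S6). They have opposite parity, so

$$\Lambda=(T_{10}+T_{11}-T_{00}-T_{01})\int_0^1(2\theta-1)\frac{B(u,Y+\theta J)}{B(u,Y)}\,d\theta .$$

The integral is positive because $B_y>0$ for $\rho\ge r$. Thus (S6) is a nonzero multiple of (S5) at $\tau=0$. Replace (S5) by (S6) and apply the implicit function theorem.

In both cases we obtain (a), (b), and (d).

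**Signs.** On the two edges where $e$ varies,

$$P=\frac{(-1)^z}{2(2/5+e)}+O(J)+o(1),$$

which has the required sign.

On the edges where $z$ varies, all forces are bounded. So, uniformly along each edge,

$$Q=\frac12\Big(\frac{X_0}{x_1}+\frac{X_0}{x_K}\Big)+\frac{X_0}{x_2}-2+S+O(J)+o(1).$$

For $s\ge1$ we have $S=O(J)$. For $s=0$ the function $X$ is affine, so in the limit

$$\frac1{1+g_i}=\frac{w}{1+\lambda_i}+\frac{1-w}{1-\lambda_i}\qquad(3\le i<K)$$

with a common weight $w\in[0,1]$. Then $g_3=0$, and each subsequent pair contributes

$$\frac{2(1-\lambda^2)}{1-(1-2w)^2\lambda^2}-2\in[-2\lambda^2,0].$$

Hence $-1/4\le S\le0$.

On the rising edge $e=1$, it follows that $Q\ge\frac52-2-\frac14-O(J)-o(1)>0$. On the falling edge $e=0$, convexity bounds $X_0/x_1+X_0/x_K$ by its larger endpoint value. This gives $Q\le-\frac13+O(J)+o(1)<0$ and completes the inequalities in (C1).

Finally, $\langle b,p\rangle$ and $\langle b',p\rangle$ are periodic by (a). By the table, each has one increasing and one decreasing stretch per period. Its direction is switched on during the first and off, at the same value, during the second. This is (C3). ∎

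### S2.4 Assembly

Choose the partition in Section S2.1 so that all $J_k\le J_0$, and apply Lemma S1 in each block. Start every block inside its state $00$, with phases chosen so that all switching times differ.

The inequalities in (C1) and (C3) involve one block at a time, so they persist. All slopes exceed $\delta$, by the definition of $\mathcal K$ and part (d). Also $Y_M<1$, so the polygon lies in the interior of $\mathcal X$.

All integrated node forces vanish. At a boundary between blocks, the two one-sided contributions vanish separately. The derivative of the static and moving equations is block triangular with surjective diagonal blocks. Adding the two equations at each boundary preserves surjectivity. This gives (C2).

For (C4), use the node values $y_j$ as coordinates. The Jacobian is tridiagonal. Where the adjacent slopes are bounded,

$$\tau\frac{\partial F_j}{\partial y_j}=\frac A2\big(x_{j+1}^{-2}-x_j^{-2}\big),\qquad\tau\frac{\partial F_{j+1}}{\partial y_j}=-\tau\frac{\partial F_j}{\partial y_{j+1}}=\frac A2x_{j+1}^{-2},$$

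up to $O(\tau)$ errors.

By (d), the diagonal entry is positive at node $0$ and negative at node $1$ of each moving group. There are at least four groups, so at least three squares of each sign remain on $v^\perp$. The coordinate vectors of two adjacent nodes inside a static stretch of the second block lie in $v^\perp$. By the second formula, the form is not symmetric on their span. ∎

## S3 Proof of Proposition 5.1

**Lemma S2 (Annihilation by projections).** *Let $\mathfrak a$ be a nondegenerate, nonsymmetric bilinear form on a finite-dimensional real space. Suppose $q(w)=\mathfrak a(w,w)$ has at least three positive and three negative squares. Then some finite product of the maps*

$$\Pi_bw=w-\frac{\mathfrak a(b,w)}{q(b)}\,b,\qquad q(b)<0,$$

*is zero.*

*Proof.* By induction on the rank of the product, it suffices to annihilate one given $w\ne0$.

The vectors for which $\mathfrak a(\cdot,w)$ and $\mathfrak a(w,\cdot)$ are linearly dependent form a finite union of eigenspaces. These are proper subspaces, since $\mathfrak a$ is neither symmetric nor skew. For a nonzero linear form $c$, the polynomial

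$$q(b)\,c(\Pi_bw)=c(w)q(b)-c(b)\,\mathfrak a(b,w)$$

is nonzero in $b$, because $q$ has rank greater than two and $\mathfrak a(\cdot,w)\ne0$. After one generic projection, we may therefore assume the two forms are independent.

Consider the affine space $\{b:\mathfrak a(b,w)=1,\ \mathfrak a(w,b)=-1\}$. It has codimension two, so $q$ is unbounded above and below on it. Thus $q$ takes arbitrarily small negative values there. For such $b$,

$$q(\Pi_bw)=q(w)-\frac{\mathfrak a(b,w)\,\mathfrak a(w,b)}{q(b)}=q(w)+\frac1{q(b)}<0 .$$

Finally, $w'=\Pi_bw$ is annihilated by $\Pi_{w'}$. ∎

**Smoothing.** Nearby data that satisfy the $\nu$ switching equations form a manifold, and (C1), (C3), and (C4) persist on it. By (C2), it contains an $m$-dimensional disc $Z$ that $p(T)$ maps diffeomorphically onto a closed ball around $0$.

Fix a smooth convex $\chi$ with $\chi(t)=\max(t,0)$ for $|t|\ge1$. For data $\zeta\in Z$, put $c_i=\langle b_i,p(t_i^-)\rangle$ and

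$$\Psi(p)=\langle x^0,p\rangle+\sum_i\eta\,\chi\Big(\frac{\langle b_i,p\rangle-c_i}\eta\Big)+\frac\eta2|p|^2+\psi(p).$$

Here $\psi$ is a polynomial of degree at most $2m+1$ times a fixed cutoff, and $\|\psi\|_{C^2}\le\eta/2$. The cutoff equals one on a large ball containing all the paths. The Hessian of $\Psi$ lies between two positive constants.

Consider

$$\dot p=v(\nabla\Psi(p)),\qquad p(0)=0.\tag{S8}$$

By (C3), near the switching path and outside the layers $|\langle b_i,p\rangle-c_i|\le\eta$, the gradient $\nabla\Psi$ is within $O(\eta)$ of the corresponding vertex. Inside a layer it is within $O(\eta)$ of the corresponding edge. By (C1), the layer is crossed in time $O(\eta)$.

As $\eta\to0$, the solution therefore converges to the switching path uniformly on $Z\times[0,T]$, and $\nabla\Psi(p(t))$ stays near the polygon. For small $\eta$, Brouwer's theorem gives $\zeta\in Z$ with $p(T)=0$. This is a periodic orbit. It is nonconstant because $v\ne0$ near the polygon.

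**A nondegenerate point.** The form of $Dv(x)$ is nondegenerate on $v(x)^\perp$ whenever

$$\Delta(x)=\det\begin{pmatrix}Dv(x)&v(x)\\v(x)^\top&0\end{pmatrix}\ne0 .$$

The function $\Delta$ is rational. It is not identically zero, by Lemma 1 applied near $x^*$. We claim that, for almost every $\psi$, no arc of the orbit $x(t)=\nabla\Psi(p(t))$ lies in $\{\Delta=0\}$.

On such an arc, choose a point where $\Delta$ vanishes to minimal order. Some partial derivative $g$ of $\Delta$, possibly of order zero, then vanishes along a subarc and has $\nabla g\ne0$ there. This gives the equations

$$(d/dt)^k\,g(x(t))=0,\qquad k=0,\dots,2m,$$

in the variables $(\zeta,p,\psi)$.

The $k$th equation involves derivatives of $\psi$ up to order $k+1$. Its top-order term is the nonzero linear functional $D^{k+1}\psi(p)[\nabla g,v,\dots,v]$. The equations therefore define a submanifold of codimension $2m+1$. Since $(\zeta,p)$ has dimension $2m$, its projection to the space of $\psi$ is null. There are countably many $g$, which proves the claim.

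Fix such a $\psi$. Choose a time $t_0$ in the first phase with $\Delta(x(t_0))\ne0$, and write $v_0=v(x(t_0))$ and $\mathsf A=Dv(x(t_0))$. By (C4), Lemma S2 applies to $\mathfrak a(b,w)=b^\top\mathsf Aw$ on $v_0^\perp$.

**Stabilization.** Let $b\perp v_0$ and $b^\top\mathsf Ab<0$. Near $p(t_0)$, choose a smooth function $l$ that vanishes on the orbit and has $\nabla l(p(t_0))=b$. Let $k\ge0$ be a smooth bump supported near $p(t_0)$, with $\int k(p(t))\,dt=\kappa$ over one period. Add to $\Psi$ the function

$$k(p)\,\epsilon^2\log\cosh\big(l(p)/\epsilon\big).$$

Its gradient vanishes on the orbit, so the orbit is unchanged. Its Hessian equals $k\nabla l\nabla l^\top$ on the orbit and is bounded below by $-O(\epsilon)I$ everywhere. Choosing $\epsilon$ last preserves strong convexity.

The variational equation of (S8) has coefficient matrix $Dv\,\nabla^2\Psi$. As the support of $k$ shrinks to $p(t_0)$, the modification inserts the factor $\exp(\kappa\mathsf Abb^\top)$ into the monodromy matrix. Moreover,

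$$\exp(\kappa\mathsf Abb^\top)\longrightarrow I-\frac{\mathsf Abb^\top}{b^\top\mathsf Ab}\qquad(\kappa\to\infty).$$

These matrices fix $v_0$. By nondegeneracy, $w\mapsto\mathsf Aw$ identifies $v_0^\perp$ with $\mathbb R^m/\mathbb Rv_0$. Under this identification, the limit acts as $\Pi_b$.

Finitely many consecutive bumps therefore approximate the zero product of Lemma S2. The monodromy on $\mathbb R^m/\mathbb Rv_0$ can thus be given norm below one. Its eigenvalues are the nontrivial Floquet multipliers, so the orbit is exponentially attracting.

Let $h$ be the Legendre transform of the modified $\Psi$. It is smooth on $\mathbb R^m$ and has uniformly positive-definite Hessian. In the interior of $\mathcal X$, the substitution $p=\nabla h(x)$ turns (3) into the differential equation in (S8). ∎

## S4 Proof of Theorem 3

After a constant rescaling of time, the unconstrained Burg dynamics read

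$$\tfrac d{dt}(\sigma_{j+1}-\sigma_j)=F_j\quad(j<m),\qquad\dot\sigma_m=-F_m .$$

An active constraint $x_j=\delta$ pushes $\sigma_j$ down from its largest possible value $1/\delta$. Both functions used below are nondecreasing in $\sigma_j$ there. Away from the floor, their derivatives are therefore at most the unconstrained ones.

### S4.1 Proof of part (i)

Let $y$ be sustained by Burg learning. Theorem 2(i) gives $y\in\mathcal C_\delta$, so $y(1)<1$ and the floor is eventually inactive. By (S3), the time averages of $\sigma$ converge weakly to $\bar\sigma=B/A\le1/\delta$.

Let $W(u)=u^k$, with $k$ a large integer, and put

$$L=\frac12\sum_{j<m}W(j\tau)(\sigma_{j+1}-\sigma_j)^2+(\sigma_m-\bar\sigma(1))^2 .$$

For $s=0$, $A$ is affine in $y$ and $B$ does not depend on $y$. Hence, uniformly on $\mathcal X$,

$$F_j=A\frac{\sigma_j+\sigma_{j+1}}2-B+\frac\tau6A_u(\sigma_{j+1}-\sigma_j)+O(\tau^2),\qquad F_m=\frac{A\sigma_m-B}2+O(\tau),$$

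with coefficients evaluated at the node. Let $E(u,y)=WB^2/(2A)$.

Sum by parts. For large times, the terms at $u=1$ add up to $-E-\frac12A(\sigma_m-\bar\sigma(1))^2+o(1)$. With coefficients now evaluated along $y$, and $\sigma_{m+1}:=\sigma_m$, we obtain

$$\dot L\le\tau\sum_j\Big[(WB)_u\sigma_j-\frac{(WA)_u}2\sigma_j^2-\frac{WA_y}2\sigma_j+\frac{WA_u}6(\sigma_{j+1}-\sigma_j)^2\Big]-E(1,y(1))+o(1).$$

Write $\sigma_j=\bar\sigma(j\tau)+z_j$. The function $\bar\sigma$ is bounded and continuous on $(0,1]$, and $(z_{j+1}-z_j)^2\le2z_j^2+2z_{j+1}^2$. Up to a total error $o(1)$, the coefficient of $z_j^2$ is thus at most

$$W\Big(\frac{A_u}6-\frac{kA}{2u}\Big).$$

This is nonpositive for large $k$, because $uA_u/A=\ell n-2+1/(1-\rho)$ is bounded.

Average over time and let $m\to\infty$. The average of $\dot L$ vanishes, as do the terms linear in $z$. What remains is

$$0\le\int_0^1\big(E_u+E_yX(\rho)\big)\,du-E(1,y(1))=-\int_0^1E_y\,\big(dy-X(\rho)\,du\big).$$

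Since $E_y>0$ and $dy\ge X(\rho)\,du$, we get $dy=X(\rho)\,du\le r\,du$. Together with $y\ge ru$, this gives $y=y^*$. ∎

### S4.2 Proof of part (ii)

Measure $u$ and $y$ in units of $\tau$, and rescale time accordingly. Put $e_j=j-\sum_{i\le j}x_i$ and $z_j=\sigma_j-2$. Direct integration gives

$$F_j=e_j\frac{\sigma_j+\sigma_{j+1}}2+\frac{\sigma_{j+1}-\sigma_j}6-j\quad(j<m),\qquad F_m=\frac{e_m\sigma_m-m}2-\frac{z_m}6 .$$

Use $e_j-e_{j-1}=1-x_j$ and $1-2x_j=x_jz_j$. Summation by parts yields

$$\sum_{j<m}(z_{j+1}-z_j)F_j=e_m\frac{\sigma_m^2-4}2-mz_m-\frac12\sum_j(1+x_j)z_j^2+\frac16\sum_{j<m}(z_{j+1}-z_j)^2 .$$

The last two terms of (6) contribute $-(\sigma_m-4/\sigma_m)F_m$, which cancels the term in $e_m$. The unconstrained derivative is therefore

$$\dot L=-\frac12\sum_j(1+x_j)z_j^2+\frac16\sum_{j<m}(z_{j+1}-z_j)^2+\Big(\frac16+\frac{x_m}3-\frac{mx_m}2\Big)z_m^2 .\tag{S9}$$

We claim that for slopes $x,x'>0$, with $z=1/x-2$ and $z'=1/x'-2$ not both zero,

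$$\tfrac16(z-z')^2<\tfrac14(1+x)z^2+\tfrac14(1+x')z'^2 .\tag{S10}$$

This is immediate if $zz'\ge0$. Otherwise assume $z>0>z'$, so that $x'>1/2$. The claim becomes

$$4z|z'|<(1+3x)z^2+(1+3x')z'^2 .$$

If $x\ge1/5$ or $x'\ge1$, then $(1+3x)(1+3x')>4$, and the arithmetic–geometric mean inequality applies. In the remaining case $z>3$ and $|z'|<1$. Then $(1+3x)z=z+3z/(z+2)>4$, which proves the claim.

Apply (S10) to each adjacent pair in (S9). At least $\frac14(1+x_m)z_m^2$ of the first sum is left unused, and its coefficient exceeds that of the final term. Hence $\dot L<0$ whenever $x\ne x^*$.

The function $L$ is positive except at $x^*$. Compactness therefore gives convergence of every trajectory that eventually avoids the floor.

Finally, an active cap $x_j=1$ pushes $\sigma_j$ up from its smallest possible value $1$. Since $1<2$, the function $L$ is nonincreasing in $\sigma_j$ there. So $L$ is a strict global Lyapunov function on $[\delta,1]^m$. ∎
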